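# WORST-CASE BOUNDS RELATIVE TO THE CENTRE: A CLASSIFICATION OF FINITE-VALUED CONSTRAINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of a nonnegatively weighted sum of functions taken from a given set, or language, of $k$-variable functions on a $q$-element domain. A solution is measured by its gain over the average. Assuming NP ⊄ BPP, we determine for every language the best constant performance ratio of a randomized polynomial-time algorithm, up to a factor depending only on $q$ and $k$. It is $\kappa+\ln(2+\lambda)$ for two explicit, possibly infinite, parameters of the language. For 0-1 variables, unless P = NP, a constant ratio is attainable only if steepest ascent and the shell heuristic together attain one. Finite languages form three decidable classes. The first admits a constant ratio. The second admits $O(\log n)$ and is as hard as general quadratic 0-1 programming. In the third every power of $\log n$ is NP-hard, and so is a power of $n$ if the variables are 0-1 and $\lambda=\infty$.

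**Key words:** 0-1 programming, heuristics, performance ratio, advantage over a random assignment, constraint languages.

## 1. Introduction

Let $D$ be a set of $q\ge2$ elements. A *language* is a finite or infinite set $\Gamma$ of functions $\phi:D^k\to\mathbb Q$. It defines the problem

$$\max f(x)=\sum_j w_j\,\phi_j(x_{i(j,1)},\dots,x_{i(j,k)}),\tag{1}$$

$$\text{s.t. } x\in D^n,\tag{2}$$

where $\phi_j\in\Gamma$, the weights $w_j\ge0$ are rational, and the variables within a term are distinct. Dummy arguments let us assume that $k\ge3$. To allow repeated variables, one adds to $\Gamma$ the functions obtained by identifying arguments. Quadratic 0-1 programming, cut problems, set splitting and Max $k$-SAT all have this form.

Let $f^*$ be the maximum and $\bar f$ the average of $f$. Palubeckis (1992) evaluated a solution of a quadratic 0-1 program by

$$K(f,x)=(f^*-f(x))/(f^*-\bar f).$$

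There $\bar f$ is the value at the centre of the hypercube. He proved $K<1$ for a steepest ascent heuristic $A1$ and for a heuristic $A2$ that reaches the average of $f$ on every shell of the hypercube. He then asked whether an efficient algorithm can keep $K$ bounded away from 1. We say that an algorithm has *ratio* $R$ if it guarantees $K\le1-1/R$, in expectation if it is randomized.

The answer is now known for several particular problems. The general quadratic problem admits the ratio $O(\log n)$ (Nemirovski, Roos and Terlaky, 1999; Charikar and Wirth, 2004). Work begun by Arora et al. (2005) has led to the lower bound $(\log n)^{1-o(1)}$ under quasi-polynomial reductions (Minzer and Zheng, 2024). Bilinear forms admit a constant ratio (Alon and Naor, 2006). Håstad and Venkatesh (2004) named this measure the advantage over a random assignment and studied it for linear equations modulo 2; see also Khot and Naor (2008) and Harsha et al. (2019).

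Whole families of languages have been classified for the usual approximation ratio (Khanna et al., 2001) and for exact solution (Thapper and Živný, 2016). Raghavendra (2008) showed that a semidefinite relaxation is optimal for every finite language under the Unique Games Conjecture, a proof of which was announced by OpenAI (2026). His theorem allows an additive error proportional to the total weight, and this may exceed $f^*-\bar f$. It does not tell which languages have a bounded ratio, or how an unbounded ratio grows. We know of no earlier classification for the measure $K$.

In this paper, we answer the question of Palubeckis for every language. Section 2 defines two parameters $\kappa,\lambda\in[0,\infty]$. Section 3 gives the algorithms and Section 4 the reductions, which do not rely on the Unique Games Conjecture. Section 5 contains the following results.

- One randomized algorithm has ratio of order $\kappa+\ln(2+\lambda)$ for all languages. Improving on it by more than a factor depending on $q,k$ is NP-hard (Theorem 1).
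- For $q=2$, unless P = NP, the better of $A1$ and $A2$ has a constant ratio whenever any deterministic polynomial-time algorithm has one (Corollary).
- A finite language has a constant ratio, or has ratio $O(\log n)$ and is as hard as the general quadratic problem, or is NP-hard within every power of $\log n$. The case is decidable (Theorem 2).
- For a finite language with $q=2$ and $\kappa=\lambda=\infty$, some ratio $n^\delta$, $\delta>0$, is NP-hard (Theorem 3).

Examples are collected in Section 6.

## 2. Two parameters of a language

The letters $c,C$ denote positive constants that depend only on $q,k$ and may change from line to line. Constants in $O(\cdot)$ may also depend on $\Gamma$. Subtracting a constant from $\phi$ does not change $K$, so we assume that every $\phi\in\Gamma$ has average 0. Ratio $R$ then means $f(x)\ge f^*/R$.

We call the ratio $R$ *NP-hard* if, given $f$ and $a>0$, it is NP-hard to distinguish $f^*\ge a$ from $f^*<a/R$. No deterministic polynomial-time algorithm then has ratio $R$ unless P = NP. For polynomially bounded $R$, repetition shows that no randomized one has ratio $R/2$ unless NP ⊆ BPP.

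Regard the elements of $D$ as the unit vectors of $\mathbb R^q$. Let $\Delta$ be their convex hull, $u$ its centre, and $V$ the space of vectors with coordinate sum 0. Each $\phi$ extends to a $k$-linear form on $\mathbb R^q$. For $y\in\Delta^n$, the value $f(y)$ is then the mean of $f$ when the $x_i$ are drawn independently from the $y_i$. By fixing one variable at a time we can *round* $y$ to a solution $x$ with $f(x)\ge f(y)$.

For $S\subseteq\{1,\dots,k\}$, let $\phi_S$ be obtained from $\phi$ by putting $u$ in all positions outside $S$. Then

$$\phi(y_1,\dots,y_k)=\sum_{S\ne\varnothing}\phi_S(y_l-u:\ l\in S).\tag{3}$$

Put $\|\phi_S\|=\max_{a\in D^S}|\phi_S(a_l-u:\ l\in S)|$. The *degree* of $\phi$ is the largest $|S|$ with $\|\phi_S\|\ne0$. Every $v\in V$ equals $\sum_a v_a(a-u)$. Hence $\phi_S$ is given on $V^S$ by a polynomial whose coefficients are at most $\|\phi_S\|$ in absolute value.

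Grouping the terms of (3) by $|S|$, we write $f=f_1+f_2+f_{\ge3}$. Define

$$W(f)=\sum_jw_j\sum_{|S|\ge3}\|(\phi_j)_S\|,\qquad F(f)=\max_{t\in\Delta}f(t,\dots,t).$$

Thus $|f_{\ge3}|\le W(f)$ on $\Delta^n$ and $0\le F(f)\le f^*$. The number $F$ is the value of the best biased random assignment, a usual benchmark for constraints without negations (Austrin and Håstad, 2013). Both $W$ and $F$ depend only on the total weight given to each $\phi$.

Let $f_*$ be the minimum of $f$. Our parameters are

$$\kappa=\sup_f\frac{W(f)}{F(f)},\qquad\lambda=\sup_f\frac{-f_*}{f^*},\tag{4}$$

where $f$ ranges over all instances, $0/0=0$, and $a/0=\infty$ for $a>0$. The first compares the terms of degree at least three with the gain available on the diagonal. The second measures how far below the centre the range of $f$ can extend, compared with how far above.

A *fractional instance* is a function $h$ on $\Delta^m$ of the form (1) in which every argument may be any rational convex combination of $y_1,\dots,y_m$. By multilinearity it expands into terms whose arguments are single variables, possibly repeated. We use $h^*,h_*,W(h),F(h)$ as before and put $\omega(h)=\sum_jw_j\max|\phi_j|$. The following cloning argument is standard; compare Vondrák (2013).

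**PROPOSITION 1.** *Given a fractional instance $h$ with $m$ variables and an integer $M\ge k$, one can construct, in time polynomial in $M$ and the size of $h$, an instance $f$ with $mM$ variables and the same total weight on each $\phi$, such that*

$$h^*\le f^*\le h^*+k^2\omega(h)/M,\qquad f_*\le h_*.$$

*Proof.* Expand $h$ and make $M$ copies of each variable. Replace each term by its average over all choices of pairwise distinct copies of its arguments. If all copies of the $i$-th variable equal $y_i$, the value of $f$ is $h(y)$. So $f^*\ge h^*$ and $f_*\le h_*$.

Conversely, take a solution $x$ and let $y_i$ be the mean of the copies of the $i$-th variable. Choosing the copies independently would give the value $h(y)$. Independent choices fail to be distinct with probability at most $k^2/(2M)$. Hence $|f(x)-h(y)|\le k^2\omega(h)/M$. ∎

Letting $M\to\infty$, we see that the suprema in (4) do not change when fractional instances are admitted. Moreover, if $x$ minimizes $f$, then

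$$G(y_a:\ a\in D)=f(y_{x_1},\dots,y_{x_n})\tag{5}$$

is a fractional instance with $G_*=f_*$ and $G^*\le f^*$. Thus $\lambda$ is determined by fractional instances with $q$ variables, and $\kappa$ by those with one variable. For finite $\Gamma$, both can therefore be computed by quantifier elimination over the reals.

The next construction produces terms of either sign from nonnegative weights. Let $G=\sum_jw_j\phi_j(y_{i(j,1)},\dots,y_{i(j,k)})$ be an expanded fractional instance with $m$ variables. A *pair* consists of two new blocks of variables $y^+,y^-\in\Delta^m$. Its *midpoint* is $(y^++y^-)/2$ and its *half-difference* is $(y^+-y^-)/2$.

Take $d$ pairs, not necessarily distinct, where $1\le d\le k$. Let $v^1,\dots,v^d$ be their half-differences and $t$ the average of their midpoints. Fix distinct positions $l_1,\dots,l_d$. Let $\Phi_j$ be the value of $\phi_j$ with $v^r_{i(j,l_r)}$ in position $l_r$, $r=1,\dots,d$, and $t_{i(j,l)}$ in every other position $l$.

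**PROPOSITION 2.** *For any rational $b_j\in[-1,1]$, the function*

$$G(t)+d^{-d}\sum_jb_jw_j\Phi_j\tag{6}$$

*is a fractional instance with the same value of $\omega$ as $G$.*

*Proof.* For $s\in\{-1,1\}^d$, each $t+s_rv^r/d$ is a convex combination of the blocks. In the $j$-th term, let position $l_r$ read from this combination and the other positions from $t$. Give the result the weight $w_j2^{-d}(1+b_js_1\cdots s_d)\ge0$ and sum over $s$. In the multilinear expansion, only the summands containing none or all of the $v^r$ survive. They give (6). ∎

## 3. Heuristics

The heuristics of Palubeckis (1992) extend directly to (1), (2). Heuristic $A1$ starts at $(u,\dots,u)$. At each step it fixes a free variable, choosing the variable and the value that increase $f$ most.

A *shell* is the set of solutions in which each element of $D$ occurs a prescribed number of times. There are at most $(n+1)^q$ shells. On each of them, heuristic $A2$ fixes variables one by one without decreasing the conditional average of $f$. It returns the best solution found. A product distribution with equal marginals is a mixture of uniform distributions on shells, so

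$$f(x_{A2})\ge F(f).\tag{7}$$

We combine $A2$ with the truncated Gaussian rounding of Charikar and Wirth (2004). Let $D=\{a_1,\dots,a_q\}$, and introduce coordinates $z$ by

$$y_i=u+q^{-2}\sum_{r<q}z_{ir}(a_r-a_q).\tag{8}$$

The cube $|z_{ir}|\le1$ lies in $\Delta^n$, and all points of $\Delta^n$ satisfy $|z_{ir}|\le q^2$. The polynomial $f(z)$ is multilinear. Since $2(q-1)/q^2\le1$, the absolute values of the coefficients of $f_{\ge3}(z)$ sum to at most $W(f)$. The algorithm, called $A3$, is as follows.

*Step 1.* Run $A2$.

*Step 2.* Form $A(z_0,z)=z_0f_1(z)+f_2(z)$. By semidefinite programming, find a centred Gaussian vector $\xi$ with unit variances that maximizes $\sigma=\mathbb EA(\xi)$.

*Step 3.* For $T=1,\dots,nq$, sample $\xi$ and truncate its coordinates to $[-T,T]$, obtaining $\xi'$. Put $(z_0,z)=\xi'/T$ and round both $z$ and $-z$ to solutions.

*Step 4.* Return the best solution found.

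The algorithm runs in polynomial time for fixed $q,k$ and needs no knowledge of $\Gamma$. Finite precision in Steps 2 and 3 affects only the constants below.

**PROPOSITION 3.** *If $\kappa<\infty$, then $A3$ has ratio $C\big(\kappa+\ln(2+\min\{\lambda,n\})\big)$.*

*Proof.* Write $W=W(f)$. The form $A$ is multilinear, so $\sigma$ is at least its maximum on the solid cube. Evaluate $A$ at $q^{-2}(1,z^0)$, where $z^0$ represents an optimal solution. This gives

$$f^*\le q^4\sigma+W.\tag{9}$$

(i) Let $\sigma\le4W$. Then $f^*\le CW\le C\kappa F(f)$, and (7) applies.

(ii) Let $\sigma>4W$, so that $f^*\le C\sigma$. Let $\tilde A$ be the symmetric bilinear form of $A$, and let $\beta$ be its maximum over two points of the cube. No coefficient of $A$ exceeds $\sigma$ in absolute value. Hence $\beta\le(nq)^2\sigma$.

Polarization also gives $\beta\le2\max|A|$. The numbers $f_1(z),f_2(z)$ are coefficients of the polynomial $s\mapsto f(sz)$, which has degree at most $k$. So $\max|A|\le C\max|f|\le C(1+\lambda)f^*$. Altogether,

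$$\beta\le C\min\{1+\lambda,n^2\}\,\sigma.$$

The Gaussian density gives $\mathbb E(\xi_i-\xi_i')^2\le e^{-T^2/2}$. By Grothendieck's inequality, whose constant is less than 2,

$$\sigma-\mathbb EA(\xi')=\mathbb E\tilde A(\xi-\xi',\xi+\xi')\le4\beta e^{-T^2/4}.$$

Take the least positive integer $T$ for which the right side is at most $\sigma/2$. It satisfies $T\le nq$ and $T^2\le C\ln(2+\min\{\lambda,n\})$.

For one of the points $\pm z$, the value of $f_1+f_2$ is at least $A(z_0,z)$. Every monomial of degree at least three in $z$ has expected absolute value at most $T^{-2}$. The expected output is therefore at least $(\sigma/2-W)/T^2\ge\sigma/(4T^2)$. ∎

*Remark 1.* Every language admits the ratio $Cn^k$. Try all ways of fixing $k$ variables with the others left at $u$, and round the best point. If $b$ is the largest absolute coefficient of $f(z)$, then $f^*\le Cn^kb$. The restriction to $k$ variables that cover this monomial has average 0 and maximum absolute value at least $b$. So its maximum is at least $q^{-k}b$.

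For $q=2$ we shall identify $\Delta$ with $[-1,1]$ and $u$ with 0. Then (3) reads $\phi(y)=\sum_S\hat\phi(S)\prod_{l\in S}y_l$, and $\|\phi_S\|=|\hat\phi(S)|$.

**PROPOSITION 4.** *If $q=2$ and $\kappa,\lambda<\infty$, then the better of $A1$ and $A2$ has ratio $C(1+\kappa)(1+\lambda)$.*

*Proof.* Write $F=F(f)$, $W=W(f)$ and $U=\sum_jw_j\sum_{|S|=2}|\hat\phi_j(S)|$.

(i) Let $f_1=\sum_i\ell_iy_i$. When $A1$ fixes the $i$-th variable, it gains the absolute value of the current partial derivative. This is at least $|\ell_i|$ minus the sum of the absolute coefficients of the nonlinear monomials containing $y_i$. Hence $f(x_{A1})\ge\sum|\ell_i|-k(U+W)$. Since $f^*\le\sum|\ell_i|+U+W$,

$$f^*\le f(x_{A1})+(k+1)(U+W).\tag{10}$$

(ii) Choose a two-element set $S$ with $\sum_jw_j|\hat\phi_j(S)|\ge U/k^2$. Apply Proposition 2 to $G(t)=f(t,\dots,t)$ with the positions $S$, one pair taken twice, and $b_j=-\operatorname{sgn}\hat\phi_j(S)$. We get the fractional instance

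$$h=G(t)+\frac{v^2}{4}\sum_jb_jw_j\sum_{S'\supseteq S}\hat\phi_j(S')\,t^{|S'|-2}.$$

The terms with $S'=S$ are nonpositive, so $h^*\le F+W$. At $t=0$, $v=1$ we have $h\le-U/(4k^2)$. Therefore $U\le4k^2\lambda(F+W)$. Together with $W\le\kappa F$, (7) and (10), this proves the assertion. ∎

## 4. Reductions

A $d$-linear form $P$ has $d$ disjoint groups of variables, and $\|P\|$ denotes its maximum on the cube. For $Q(z)=\sum_{i<j}a_{ij}z_iz_j$, we write $Q^*$ for the maximum on the cube. In both cases the solid cube and its vertices give the same maximum. We call a form *normalized* if the absolute values of its coefficients sum to at most 1.

**PROPOSITION 5.** *From an instance $f$, possibly fractional, and a normalized trilinear form $P$, one can construct in polynomial time a fractional instance $h$ with $\omega(h)\le\omega(f)$ and*

$$cW(f)\|P\|\le h^*\le F(f)+CW(f)\|P\|.$$

*Proof.* Write $W=W(f)$. By averaging, there are $S=\{l_1,\dots,l_d\}$ with $d\ge3$ and $a^1,\dots,a^d\in D$ such that the numbers $\theta_j=(\phi_j)_S(a^1-u,\dots,a^d-u)$ satisfy $\sum_jw_j|\theta_j|\ge cW$. Multiply $P$ by $d-3$ new variables. It becomes $d$-linear with the same norm.

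Give each variable $z$ of $P$ a pair $y_z^\pm\in\Delta$ with half-difference $v_z$. Let $e=z_1\cdots z_d$ be a monomial with coefficient $p_e$. Apply Proposition 2 to $G(t)=f(t,\dots,t)$ and the pairs of $z_1,\dots,z_d$, with $b_j=\operatorname{sgn}(p_e\theta_j)$. Multiplying by $|p_e|$ and summing, we get

$$h=\sum_e|p_e|G(t_e)+d^{-d}\sum_ep_e\Psi(v_{z_1},\dots,v_{z_d};t_e).\tag{11}$$

Here $\Psi=\sum_jw_j\operatorname{sgn}(\theta_j)\phi_j$, with the half-differences in the positions $S$ and $t_e$ elsewhere.

(i) Take a maximizer of $P$. For $z$ in the $r$-th group, set $y_z^\pm=u\pm z(a^r-u)/q$. These points lie in $\Delta$, and every $t_e$ equals $u$. So $h=(dq)^{-d}\|P\|\sum_jw_j|\theta_j|$, which gives the lower bound.

(ii) The first sum in (11) is at most $F(f)$. Expand $\Psi$ about $t_e=u$. Only components $(\phi_j)_{S'}$ with $S'\supseteq S$ occur. Hence $\Psi$ is a polynomial in the coordinates of the $d$ half-differences and the $d$ midpoints, whose absolute coefficients sum to at most $CW$. This polynomial is the same for all $e$.

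Each of its monomials is a product of $d$ factors in $[-1,1]$, of which the $r$-th depends only on the pair of $z_r$. The sum of such a monomial with the coefficients $p_e$ is thus a value of $P$ on the cube. So the second sum in (11) is at most $CW\|P\|$. ∎

**PROPOSITION 6.** *There is $\theta_0>0$, depending only on $q,k$, with the following property. Let $G$ be a fractional instance with $q$ variables such that*

$$-2\le G_*\le-1,\qquad G^*+W(G)\le\theta\le\theta_0.$$

*From $G$ and a normalized quadratic form $Q$, one can construct in polynomial time a fractional instance $h$ with $\omega(h)\le\omega(G)$ and*

$$cQ^*-C\theta\le h^*\le C(Q^*+\theta).$$

*Proof.* (i) Write $u$ also for the centre of $\Delta^q$, and regard $G_1,G_2$ as forms on the Euclidean space $V^q$. If $|v|\le1/q$, then $u\pm v\in\Delta^q$, and so

$$|G_1(v)|+G_2(v)\le\theta.$$

It follows that all eigenvalues of $G_2$ are at most $C\theta$. It also follows that $\|G_1\|\le C(\theta+\|G_2\|)$ in the operator norms. Consequently $1\le\max|G|\le C(\theta+\|G_2\|)$. For small $\theta_0$, the form $G_2$ must therefore have an eigenvalue below $-c$. Also $\|G_2\|\le C$, since $\max|G|\le2$.

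Put $\gamma=1/(4k(k-1))$, and let $B$ be the positive semidefinite part of $-\gamma\nabla^2G(u)$ on $V^q$. The second derivatives of $G_{\ge3}$ are at most $CW(G)$ in absolute value. Thus, for all $t\in\Delta^q$,

$$c\le\|B\|\le C,\qquad\|B+\gamma\nabla^2G(t)\|\le C\theta.\tag{12}$$

(ii) Give each variable $z_i$ of $Q$ a pair of blocks in $\Delta^q$ with half-difference $v_i$. For $i<j$, apply Proposition 2 to these two pairs, with all the signs equal to $-\operatorname{sgn}a_{ij}$. Average over all ordered pairs of positions, multiply by $|a_{ij}|$ and sum. The result is

$$h=\sum_{i<j}|a_{ij}|G(t_{ij})-\gamma\sum_{i<j}a_{ij}\nabla^2G(t_{ij})[v_i,v_j].$$

The first sum is at most $\theta$. By (12), the rest differs by at most $C\theta$ from $\sum a_{ij}B[v_i,v_j]$. Diagonalize $B$. The last sum becomes a combination of at most $q^2$ values of $Q$ at bounded vectors, with bounded nonnegative coefficients. So it is at most $CQ^*$.

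For the lower bound, let $g$ be a top unit eigenvector of $B$ and $z$ a maximizer of $Q$. Set $y_i^\pm=u\pm z_ig/q$. Then every $t_{ij}$ equals $u$, and $h\ge q^{-2}\|B\|Q^*-C\theta$. ∎

A *projection game* is a bipartite graph with a label set $\Sigma$ and a map $\pi_{ij}:\Sigma\to\Sigma$ on each edge from a left vertex $i$ to a right vertex $j$. Its *value* is the largest fraction of edges on which a labelling satisfies $\pi_{ij}(a_i)=a_j$. Its size includes $|\Sigma|$. The next proof uses Fourier decoding as in Håstad (2001), with Hadamard codes. It also groups the left vertices into tuples, as in the fortification of Moshkovitz (2014).

**PROPOSITION 7.** *Fix an integer $s\ge1$. From a projection game of value $\tau$, one can construct in polynomial time a trilinear form $P$ and a probability measure on each of its three groups of variables, such that $\tau\le\|P\|\le\sqrt\tau$ and*

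$$|P(\alpha,\beta,\gamma)|\le(\tau^{3/2}+3/s)^{1/3}\,\|\alpha\|_3\|\beta\|_3\|\gamma\|_3\tag{13}$$

*for all real $\alpha,\beta,\gamma$. The absolute coefficients of $P$ sum to at most $|\Sigma|^s$.*

*Proof.* Identify $\Sigma^s$ and $\Sigma$ with sets of Walsh characters on Boolean cubes of at most $2|\Sigma|^s$ and $2|\Sigma|$ points. Each tuple $I=(i_1,\dots,i_s)$ of left vertices gets two functions $\alpha_I,\beta_I$ on the first cube. Each right vertex $j$ gets a function $\gamma_j$ on the second. Their values are the variables, and hats denote Fourier coefficients.

Choose $s$ independent random edges $(i_r,j_r)$ and a random index $r$, and put

$$P=\mathbb E\sum_{a\in\Sigma^s}\hat\alpha_I(a)\,\hat\beta_I(a)\,\hat\gamma_{j_r}\big(\pi_{i_rj_r}(a_r)\big).$$

The measures are the distributions of $I$ and $j_r$, times the uniform measures on the cubes. Each Fourier coefficient is a signed average of variables, which gives the bound on the coefficients. The characters of an optimal labelling give $P=\tau$.

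Let $H(i)=\max_a\mathbb E_{j\mid i}|\hat\gamma_j(\pi_{ij}(a))|$ and $\bar H(I)=s^{-1}\sum_rH(i_r)$. By the Cauchy–Schwarz and Bessel inequalities,

$$|P|\le\mathbb E\,\|\alpha_I\|_2\|\beta_I\|_2\,\bar H(I).\tag{14}$$

Label $i$ by a maximizer in $H(i)$. Label $j$ at random, choosing $b$ with probability at least $\hat\gamma_j(b)^2/\|\gamma_j\|_2^2$ when $\gamma_j\ne0$. This satisfies at most a fraction $\tau$ of the edges, so Cauchy–Schwarz gives $\mathbb EH\le\sqrt\tau\,\|\gamma\|_2$. With (14), we get $\|P\|\le\sqrt\tau$.

Further, $H(i)\le\mathbb E_{j\mid i}\|\gamma_j\|_2$, whence $\mathbb EH^3\le\|\gamma\|_3^3$. Three random indices in $\{1,\dots,s\}$ fail to be distinct with probability at most $3/s$. Therefore

$$\mathbb E\bar H^3\le(\mathbb EH)^3+(3/s)\,\mathbb EH^3\le(\tau^{3/2}+3/s)\|\gamma\|_3^3.$$

Hölder's inequality in (14) now gives (13). ∎

To obtain bounds that grow with $n$, we need nearly extremal instances of polynomial weight. Call $\phi\in\Gamma$ *critical* if its total weight in an instance $f$ is not bounded by a constant multiple of $F(f)$. For finite $\Gamma$, we have $\kappa=\infty$ exactly when some critical function has degree at least 3.

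**PROPOSITION 8.** *Let $\Gamma$ be finite and $N$ sufficiently large. In time $N^{O(1)}$ one can find:*

*(a) for a critical $\phi$, a fractional instance $G$ with one variable in which $\phi$ has weight 1 and $G^*\le1/N$;*

*(b) if $\lambda=\infty$, a fractional instance $G$ with $q$ variables such that $G^*\le1/N$ and $-2\le G_*\le-1$.*

*In both cases $\omega(G)\le N^{O(1)}$.*

*Proof.* These instances are described by weight vectors in an orthant of fixed dimension. Consider the real weight vectors with $G^*\le1/(4N)$ in which $\phi$ has weight 1 in case (a), or $G_*=-3/2$ in case (b). They exist for every real $N\ge1$, by the definition of a critical function or by (5).

Their least norm is a semialgebraic function of $N$. Such a function grows at most polynomially (Bochnak, Coste and Roy, 1998, Section 2.6). Rounding the weights to multiples of $N^{-2}$ changes $G$ uniformly by $O(N^{-2})$. It therefore suffices to examine polynomially many weight vectors. For each of them, a grid of polynomial size estimates $G^*$ and $G_*$ within $1/(4N)$. ∎

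## 5. The classification

We use four known results.

**(H1)** For every $\eta>0$, it is NP-hard to distinguish $\|P\|\ge1/2$ from $\|P\|\le\eta$ for normalized trilinear forms. This is the theorem of Håstad (2001) on equations modulo 2 in three variables, after polarization of the associated cubic form.

**(H2)** There is an absolute constant $C_0$ such that, for every small $\varepsilon>0$, it is NP-hard to distinguish $Q^*\ge\varepsilon$ from $Q^*\le C_0\varepsilon/\ln(1/\varepsilon)$ for normalized quadratic forms. This is the Max-Cut gap of Khot and O'Donnell (2009), made unconditional by the 2-to-2 Games Theorem; see Khot, Minzer and Safra (2018).

**(H3)** For every $\varepsilon>0$, approximating $Q^*$ within $(\log n)^{1-\varepsilon}$ is NP-hard under quasi-polynomial reductions (Minzer and Zheng, 2024, Theorem 1.4).

**(H4)** For projection games of size $N$, it is NP-hard to distinguish value 1 from value at most $\tau$. This holds for every constant $\tau>0$ with $|\Sigma|$ constant (Raz, 1998), and for $\tau=(\log N)^{-a}$ with any fixed $a$ (Dinur and Steurer, 2014).

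The Projection Games Conjecture (Moshkovitz, 2015) implies that (H4) also holds with $\tau=N^{-a}$ for some $a>0$.

**THEOREM 1.** *Let $\Gamma$ be any language and $\rho=\kappa+\ln(2+\lambda)$. If $\rho<\infty$, then $A3$ has ratio $C\rho$. Every constant ratio $R$ with $1\le R<c\rho$ is NP-hard. In particular, every constant ratio is NP-hard when $\rho=\infty$.*

*Proof.* The upper bound is Proposition 3.

(i) Let $0<\kappa'<\kappa$. Fix an instance with $W>0$ and $F\le W/\kappa'$. Apply Proposition 5 to (H1) with $\eta=1/\kappa'$. Then apply Proposition 1, with a constant $M$ that makes its error at most $W/\kappa'$. The optimum is at least $cW$ in one case and at most $CW/\kappa'$ in the other. So all ratios $R$ with $1\le R<c\kappa$ are NP-hard. This settles the case $\kappa=\infty$.

(ii) Let $\kappa<\infty$, let $\theta$ be small in terms of $q,k$, and suppose that $\lambda>(1+\kappa)/\theta$. By (5) and scaling, there is $G$ with $G_*=-1$ and $G^*\le\theta/(1+\kappa)$. Since $W(G)\le\kappa F(G)\le\kappa G^*$, Proposition 6 applies.

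Use (H2) with $\varepsilon=\sqrt\theta$, and Proposition 1 with error at most $\theta$. The optimum is at least $c\sqrt\theta$ or at most $C\sqrt\theta/\ln(1/\theta)$. So the ratio $c\ln(1/\theta)$ is NP-hard.

If $\lambda=\infty$, then $\theta$ can be taken arbitrarily small. If $C(1+\kappa)^2\le\lambda<\infty$ with $C$ large, take $\theta=\lambda^{-1/2}$ and use the better of (i) and (ii). In the remaining case $\rho\le C(1+\kappa)$, and (i) suffices after decreasing $c$. ∎

**Corollary.** *Let $q=2$ and assume P ≠ NP. If some deterministic polynomial-time algorithm keeps $K$ bounded away from 1 on all instances of a language, then so does the better of $A1$ and $A2$.*

*Proof.* By Theorem 1, both $\kappa$ and $\lambda$ are finite. Apply Proposition 4. ∎

**THEOREM 2.** *A finite language satisfies exactly one of the following conditions, and it is decidable which.*

*(a) $\kappa<\infty$ and $\lambda<\infty$. Then $A3$ has a constant ratio.*

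*(b) $\kappa<\infty$ and $\lambda=\infty$. Then $A3$ has ratio $O(\log n)$. Estimating $Q^*$ for arbitrary quadratic forms reduces to (1), (2) in polynomial time, with the loss of a constant factor. Hence $(\log n)^{1-\varepsilon}$ is NP-hard under quasi-polynomial reductions for every $\varepsilon\in(0,1)$.*

*(c) $\kappa=\infty$. Then estimating $\|P\|$ for trilinear forms reduces to (1), (2) in the same sense, and every ratio $(\log n)^a$, $a>0$, is NP-hard. Under the Projection Games Conjecture, so is $n^\delta$ for some $\delta>0$.*

*Proof.* Decidability was shown in Section 2, and the upper bounds follow from Proposition 3.

(i) In case (b), let $Q$ have $m$ variables and absolute coefficients summing to 1. Then $Q^*\ge m^{-2}$. Take $G$ from Proposition 8(b) with $N=m^3$, and apply Proposition 6 with $\theta=(1+\kappa)/N$. Apply Proposition 1 with error $1/N$, which needs only $M=m^{O(1)}$. For large $m$, the resulting instance satisfies $cQ^*\le f^*\le CQ^*$. Now use (H3).

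(ii) In case (c), scale $P$ in the same way, so that $\|P\|\ge m^{-3}$. Take $G$ from Proposition 8(a), for a critical function of degree at least 3 and $N=m^4$. The number $W(G)$ is known and is bounded below by a positive constant. Propositions 5 and 1 give an instance of polynomial size with

$$cW(G)\|P\|\le f^*\le CW(G)\|P\|.$$

By Proposition 7 with $s=1$, a gap between the game values 1 and $\tau$ becomes a gap of $c/\sqrt\tau$ for $f^*$. Now use (H4) or the conjecture. ∎

For 0-1 variables, the conjecture can be removed when both parameters are infinite. The instances that make $\lambda$ large then serve as penalties, and they turn a constant gap into a polynomial one.

**THEOREM 3.** *Let $\Gamma$ be finite, $q=2$ and $\kappa=\lambda=\infty$. Then the ratio $n^\delta$ is NP-hard for some $\delta=\delta(\Gamma)>0$.*

*Proof.* Identify $\Delta$ with $[-1,1]$. Let $d\ge3$ be the largest degree of a critical function, and let $N$ be large.

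(i) We first construct a penalty. Take $G(y_1,y_2)$ from Proposition 8(b). Since $F(G)\le1/N$, the noncritical functions have total weight $O(1/N)$ in $G$. Deleting them leaves a polynomial $G'$ of degree at most $d$. On the square $[-1,1]^2$ it satisfies

$$|G-G'|=O(1/N),\qquad G'\le O(1/N),\qquad\min G'\le-1/2.$$

Let $\Omega$ consist of $d+1$ equally spaced points from $-1$ to 1. For a pair with midpoint $t$ and half-difference $v$, define the fractional instance

$$L(t,v)=\sum_{a,b\in\Omega}G(t+av,\ t+bv).$$

Suppose that $v\ne0$. The polynomial $g(a,b)=G'(t+av,t+bv)$ has degree at most $d$. It takes a value at most $-1/2$ at a point with $|a|,|b|\le2/|v|$. So one of its coefficients has absolute value at least $c|v|^d$. By interpolation, $\max_{\Omega^2}|g|\ge c|v|^d$. On $\Omega^2$ we also have $g\le-|g|+O(1/N)$. Summing, we obtain

$$-C_1\le L(t,v)\le-c_1|v|^d+O(1/N),\tag{15}$$

with rational $c_1,C_1>0$ depending only on $k$. The bounds plainly hold for $v=0$ as well.

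(ii) Put $\eta=c_1/(C_1+1)$, and choose constants $\tau,s$ with $(\tau^{3/2}+3/s)^{1/3}\le\eta$. Take a game of size $N$ from (H4) and form $P$ by Proposition 7. Make $P$ $d$-linear by multiplying it by $d-3$ new variables, each forming its own group. Let $\mu$ be the average of the probability measures on the $d$ groups.

If the game has value 1, then $P=1$ at some point of the cube. If it has value at most $\tau$, then (13), the inequality $\|\cdot\|_3\le\|\cdot\|_d$ and the arithmetic-geometric mean inequality give

$$|P(v)|\le\eta\sum_z\mu_z|v_z|^d\quad\text{for all real }v.\tag{16}$$

(iii) Give each variable $z$ of $P$ a pair with midpoint $t_z$ and half-difference $v_z$. Choose a critical $\phi$ of degree $d$ and a set $S$ with $|S|=d$ and $\hat\phi(S)\ne0$. Take $G_0$ from Proposition 8(a) for this $\phi$.

For each monomial $e=z_1\cdots z_d$ of $P$, apply Proposition 2 to $G_0$ with the positions $S$. Use $b=\operatorname{sgn}(p_e\hat\phi(S))$ for the term $\phi$, and $b=0$ for the other terms. Since $\phi$ has degree $d$, the result is

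$$G_0(t_e)+\operatorname{sgn}(p_e)\,d^{-d}|\hat\phi(S)|\,v_{z_1}\cdots v_{z_d}.$$

Multiply it by $d^d|p_e|/|\hat\phi(S)|$ and sum over $e$. As $\sum|p_e|=O(1)$, we get a fractional instance $h_1\le P(v)+O(1/N)$. When all midpoints are 0, it equals $P(v)$.

(iv) Define

$$h=(C_1+1)h_1+\sum_z\mu_zL(t_z,v_z).$$

If the game has value 1, take all midpoints 0 and $v$ with $P(v)=1$. Then $h\ge1$ by (15). If the game has value at most $\tau$, then (15) and (16) give $h^*=O(1/N)$.

Finally, $\omega(h)\le N^{O(1)}$. Proposition 1 with error $1/N$ therefore gives an instance with $n\le N^{O(1)}$ variables whose optimum is either at least 1 or $O(1/N)$. ∎

*Remark 2.* Among finite 0-1 languages of class (c), Theorem 3 leaves out those with $\lambda<\infty$. For them $f^*\le\max|f|\le(1+\lambda)f^*$. By interpolation and polarization in the coordinates (8), $\max|f|$ is within a constant factor of the sum of the norms of the multilinear forms of the homogeneous parts of $f$. NP-hardness of $n^\delta$ for one such language would thus imply polynomial hardness for norms of $k$-linear forms. To our knowledge, the latter is open.

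## 6. Examples

The class of a language can often be read from the diagonal. Suppose that $\Gamma$ consists of one function $\phi$. If $\phi(t,\dots,t)$ is positive somewhere, then $F$ is a fixed positive multiple of the total weight, and both parameters are finite. If $\phi(t,\dots,t)$ is nonpositive but not identically zero, then $\lambda=\infty$. In that case $\kappa=0$ when $\phi$ has degree 2, and $\kappa=\infty$ when it has higher degree.

This accounts for all rows of Table 1 except the third. There $f$ is odd, so $\lambda=1$, and equal weights on the two parities give $F=0$.

**Table 1.** Some 0-1 languages. Variables occur without negations.

| Constraints | $\kappa$ | $\lambda$ | Attainable ratio | NP-hard ratio |
|---|---|---|---|---|
| Exactly $r$ of $k$, where $k\ne2r$ | finite | finite | constant, by $A2$ | |
| Cut; directed cut; splitting of 3-sets | 0 | $\infty$ | $O(\log n)$ | every constant; $(\log n)^{1-\varepsilon}$ under quasi-polynomial reductions |
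| Both parities of three variables | $\infty$ | 1 | $n^{O(1)}$ | every power of $\log n$ |
| Exactly $r$ of $2r$, where $r\ge2$ | $\infty$ | $\infty$ | $n^{O(1)}$ | $n^\delta$ |
| Splitting of $k$-sets, where $k\ge4$ | $\infty$ | $\infty$ | $n^{O(1)}$ | $n^\delta$ |

A function can be critical even though $F>0$ in every instance that uses it. Take cut constraints of total weight 1 and clauses $x\vee y\vee z$ of total weight $w>0$. The diagonal is

$$-t^2/2+w\big(1-(1-t)^3\big)/8.$$

So $0<F\le w^2/2$, while $W=w/8$. The clause is trivial on its own, but adding it to Max-Cut changes the ratio from logarithmic to polynomial.

Larger domains have a further source of constant ratios. Let $D=\{-1,1\}^2$, and let $\Gamma$ consist of the two functions $\phi(a,b)=\pm a_1b_2$. Then $\kappa=0$, and negating all first coordinates shows that $\lambda=1$. Here $F$ can vanish on a nonzero quadratic instance, so the proof of Proposition 4 does not extend. This is the bilinear problem of Alon and Naor (2006).

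## 7. Conclusions

The two parameters in (4) determine, for every language, whether $K$ can be kept away from 1 by a randomized polynomial-time algorithm, assuming NP ⊄ BPP. They also determine the best ratio up to a factor depending on the arity and the domain size. For 0-1 variables, unless P = NP, steepest ascent and the shell heuristic already cover every language on which a deterministic polynomial-time algorithm has a constant ratio.

Two questions remain open for finite languages with $\kappa=\infty$. The first is whether a polynomial ratio is NP-hard for all of them without the Projection Games Conjecture. By Theorem 2, it would suffice to prove this for trilinear forms. The second is to find the right extension of Theorem 3 to larger domains, where a penalty may act only in some directions of the simplex.
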